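# Estimation of Deep Non-Normalized Latent Variable Models by Score Matching in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Score matching removes the normalization constant from an estimation problem, but not the latent variables: the score of the observed data is a posterior expectation, which can be just as intractable. We show that both obstacles can be removed for deep Boltzmann machines with continuous units. Each layer has an unknown polynomial energy, adjacent layers are coupled by unknown dense matrices, and only the bottom layer is observed. Suppose that the depth and degree are fixed, the matrices are well conditioned with full column rank, and the hidden energies have certifiably confining leading terms of degree at least four. Then all layers can be estimated, up to affine changes of the hidden coordinates, in polynomial time and sample size. Every hidden layer may be as wide as the data. No sparsity, independence, weak coupling or genericity is assumed, and the class contains models whose normalization constant and score function are NP-hard to approximate. The top layer may also be binary, with an almost arbitrary distribution. The method replaces each latent variable by a differential operator on the observed density. This gives a polynomial objective function, and we prove that a semidefinite relaxation of constant degree recovers the observed layer's energy from it.

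**Keywords:** score matching, non-normalized densities, latent variables, deep Boltzmann machines, identifiability, sums of squares

## 1. Introduction

Non-normalized models are often made more expressive by adding layers of latent variables. We then observe a random vector $x\in\mathbb R^n$ with density

$$p_x(x)=\frac1Z\int q(x,z)\,dz,$$

where $q$ is easy to evaluate but neither $Z$ nor the integral is. Deep Boltzmann machines (Salakhutdinov and Hinton, 2009) are the standard example.

Score matching (Hyvärinen, 2005) avoids $Z$ by fitting $\nabla\log p_x$. With latent variables, however,

$$\nabla\log p_x(x)=E\{\nabla_x\log q(x,z)\mid x\},$$

so even evaluating the objective requires posterior inference. Hyvärinen left the extension to intractable latent variable models as an open problem. He also noted that local minima can make the consistency of the method only local. Later extensions approximate the posterior by sampling or by variational methods, and so remain exposed to both difficulties.

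In this paper, we remove both difficulties for a class of deep models, by an estimator that performs no inference at all. The partial integration behind score matching can be repeated once for each layer, and each repetition expresses one more hidden layer as a differential operator acting on $p_x$. The equations of the last layer then become conditions on the moments of $x$. Our main result, Theorem 3, is that these conditions lead to a polynomial-time estimator of the whole model.

## 2. Estimation by Score Matching with Latent Variables

The model has layers $z_0=x,z_1,\dots,z_H$ of dimensions $n=n_0\ge n_1\ge\dots\ge n_H$, and

$$\log q(x,z)=\sum_{h=0}^{H}F_h(z_h)+\sum_{h=1}^{H}z_{h-1}^TW_hz_h .\tag{1}$$

A continuous layer ranges over $\mathbb R^{n_h}$, and its $F_h$ is a polynomial of degree at most $d$, where $d\ge4$ is even. All layers are continuous, except that the top layer may be binary. In that case $z_H\in\{-1,1\}^{n_H}$, $F_H$ is an arbitrary function, and integrals over $z_H$ are sums.

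We write $|v|$ for the Euclidean norm of a vector, $\|f\|$ for that of the coefficients of a polynomial, and $F_h^{\rm top}$ for the part of $F_h$ of degree $d$. The notation $f\succeq g$ means that $f-g$ is a sum of squares of polynomials. For a known $B\ge2$, we assume the following.

* **(A1)** The coefficients of the polynomials $F_h$ and the entries of the $W_h$ are at most $B$ in absolute value, and $|W_hv|\ge|v|/B$ for all $v$.
* **(A2)** In each continuous hidden layer, $-F_h^{\rm top}(v)\succeq|v|^d/B$.
* **(A3)** The function $q$ is integrable, and every coordinate $y$ satisfies $E|y|^r\le(Br)^r$ for all integers $r\ge1$.
* **(A4)** If the top layer is binary, then $Ef(z_H)^2\ge\|f\|^2/B$ for every multilinear $f$ of degree at most two.

Throughout, $d$ and $H$ are fixed and $\rho=d-1$. A quantity is *bounded* if it is bounded in terms of $d$ and $H$. It is *moderate* if it is at most $(nB)^C$ for a bounded $C$. The letter $K$ denotes a moderate quantity, and $c\in(0,1]$ depends only on $d$ and $H$. Both may change from line to line.

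Assumption (A2) holds for $F_h^{\rm top}(v)=-\sum_jv_j^d$ when $B\ge n^{d/2-1}$, by (11) below. It leaves all interactions of lower degree free.

Assumption (A3) is automatic, with a moderate number in place of $B$, if $F_0(x)\le B-|x|^2/B$. Indeed, fix the binary layer if there is one. Up to an additive constant, the log-density of the continuous variables $y$ is then at most $K-|y|^2/K$ everywhere, and at least $-K$ on the unit cube.

To motivate the objective function, put

$$\psi^*(x)=\nabla F_0(x)-\nabla F_0(0),\qquad u=W_1z_1+\nabla F_0(0).$$

Then $(\nabla_x-\psi^*)q=uq$. Thus an operator in $x$ alone multiplies by the first hidden layer, and it can be taken outside the integral over $z$. Next, the complete-data score of $z_1$ is $\nabla F_1(z_1)+W_1^Tx+W_2z_2$, and it integrates to zero against $q$. This expresses $z_2$ through $z_1$ and $x$, and so on upwards. At the top there is no further layer to solve for, and a differential equation for $p_x$ remains.

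We parametrize such equations as follows. Define vectors of $n$ operators by

$$D_0=x,\qquad D_1=\nabla-\psi(x),\qquad D_{h+1}=g_h(D_h)-C_hD_{h-1}\quad(1\le h\le H),\tag{2}$$

where

$$g_h=\nabla Q_h+\ell_h,\qquad Q_h(v)=|v|^d/K_0+|S_h\,\mu(v)|^2 .\tag{3}$$

Here $\psi:\mathbb R^n\to\mathbb R^n$ is a polynomial map of degree at most $\rho$ with $\psi(0)=0$, and $\ell_h:\mathbb R^n\to\mathbb R^n$ is a polynomial map of degree at most $\rho-1$. The vector $\mu(v)$ lists the monomials of degree $d/2$, and $S_h,C_h$ are square matrices. Products of operators in $g_h(D_h)$ are taken in increasing order of the index. The parameter $\theta$ collects the coefficients of $\psi,\ell_h,S_h,C_h$. The number $K_0$ is moderate, and is fixed in the proof of Theorem 1.

For a sufficiently large bounded $M$, the objective function is

$$J(\theta)=\sum_{i=1}^n\sum_{|\alpha|\le M}\Big(\int x^\alpha\,(D_{H+1,i}\,p_x)(x)\,dx\Big)^2 .\tag{4}$$

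A star on an operator denotes its formal adjoint, so that $D_{1,i}^*=-\partial_i-\psi_i$.

**Theorem 1** *Assume (A1)–(A3). Then*

$$J(\theta)=\sum_{i=1}^n\sum_{|\alpha|\le M}\big(E\{D^*_{H+1,i}\,x^\alpha\}\big)^2 .\tag{5}$$

*There is a $\theta^*$ with $\psi=\psi^*$ and entries at most $K_0$ in absolute value such that $J(\theta^*)=0$. Moreover, when $\psi=\psi^*$,*

$$E\{x^\alpha u^\beta\}=E\{(D_1^*)^\beta x^\alpha\}\quad\text{for all multi-indices }\alpha,\beta.\tag{6}$$

All proofs are in the appendices. Without hidden layers, and with a constant term allowed in $\psi$, the equations $E\{D_{1,i}^*x^\alpha\}=0$ for $|\alpha|\le\rho$ are the normal equations of ordinary score matching.

By (5), $J$ is a polynomial of bounded degree in $\theta$, whose coefficients depend only on moments of $x$ of bounded order. Its sample version $\tilde J$ is obtained by inserting sample moments.

Since $J$ need not be convex, we minimize a relaxation. For a sufficiently large bounded $N$, let $\mathcal P$ be the set of linear functionals $\Lambda$ on polynomials in $\theta$ of degree at most $2N$ such that

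$$\Lambda(1)=1,\qquad\Lambda(f^2)\ge0\ \ (\deg f\le N),\qquad|\Lambda(\theta^\beta)|\le K_0^{2N}\ \ (|\beta|\le2N).\tag{7}$$

Evaluation at $\theta^*$ belongs to $\mathcal P$. Minimizing $\Lambda(\tilde J)$ over $\mathcal P$ is a semidefinite program of polynomial size. The next theorem shows that the relaxation admits no false solutions for $\psi$.

**Theorem 2** *Assume (A1)–(A3). If $\Lambda\in\mathcal P$ and $\Lambda(J)\le\eta\le1$, then*

$$\|\Lambda(\psi)-\psi^*\|\le K\eta^c,$$

*where $\Lambda$ is applied to each coefficient of $\psi$.*

The other components of $\theta$ need not be unique, and we discard them. The estimator instead uncovers one layer at a time, working only with moments.

1. Minimize $\Lambda(\tilde J)$ over $\mathcal P$, and put $\hat\psi=\Lambda(\psi)$.
2. Use $\hat\psi$ in (6) to compute joint moments of $x$ and $u$.
3. If $z_1$ is continuous, append the non-degenerate principal components of $u$ to $x$. This gives a model with one hidden layer fewer. Return to step 1, or apply ordinary score matching if no hidden layer is left.
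4. If $z_1$ is binary, separate its units using the quadratic equations satisfied by $u$ (Appendix C).

An invertible affine change of a continuous hidden layer preserves both $p_x$ and the form (1). No estimator can resolve this ambiguity.

**Theorem 3** *Fix $d$, $H$ and the type of the top layer, and assume (A1)–(A4). There is a constant $C=C(d,H)$ with the following property. Let $0<\varepsilon,\delta<1$. Given $T=\lceil(nB/\varepsilon\delta)^C\rceil$ independent observations of $x$, the estimator runs in time polynomial in $T$. With probability at least $1-\delta$, it returns*

* *the widths $n_1,\dots,n_H$, and*
* *all entries of $W_1,\dots,W_H$, and all non-constant coefficients of $F_h$ in the continuous layers, with error at most $\varepsilon$.*

*The errors refer to the true model after an invertible affine change of each continuous hidden layer and a signed permutation of the binary units. These maps and their inverses have moderate coefficients.*

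*For a binary top layer, the estimator also returns the moments of $z_H$ up to any fixed order with error at most $\varepsilon$, where $C$ then depends on that order as well.*

The estimator is therefore globally consistent, and it needs no starting point. The proof also shows that these parameters are identified by moments of $x$ whose order does not depend on $n$.

## 3. Examples

We first illustrate the equations in one dimension, and then apply Theorem 3 to two deep models.

### 3.1 One Observed and One Hidden Variable

#### 3.1.1 Estimation

Let $\log q=-ax^2/2+wxz-z^4/4$, with $a>0$ and $w\ne0$. The operator $\partial+ax$ multiplies $q$ by $wz$, and the score of $z$ is $wx-z^3$. Hence

$$\big((\partial+ax)^3-w^4x\big)p_x=0 .$$

Testing against the function $x$ gives

$$a^3E\{x^4\}-6a^2E\{x^2\}+3a=w^4E\{x^2\},$$

and higher powers give further equations. None involves $Z$ or the posterior of $z$.

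#### 3.1.2 Intuitive Interpretation

For large $x$, the posterior of $z$ lies near $(wx)^{1/3}$. The hidden variable thus adds only a sublinear term to the score, and cannot imitate a change in $a$.

The data do not reach such large values of $x$, but the same fact has an algebraic form. If $a$ is replaced by $a+t$ in the operator, we obtain $\int Rq\,dz/Z$ for a polynomial $R=t^3x^3+\cdots$. Partial integration in $z$ replaces $wxf$ by $z^3f-\partial_zf$. This turns $R$ into a polynomial in $z$ alone, with leading term $t^3z^9/w^3$. Low moments of $x$ detect this polynomial, because each power of $z$ has an unbiased estimator that is polynomial in $x$. Lemma 6 is the general form of this argument.

### 3.2 Deep Boltzmann Machine with Continuous Units

Suppose that each hidden unit has its own confining potential, with arbitrary interactions of lower degree inside each layer. Then the individual units can be recovered.

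**Corollary 4** *In Theorem 3, suppose that $F_h^{\rm top}(v)=-\sum_jv_j^d$ in every continuous hidden layer. Then $W_1,\dots,W_H$ can be estimated with the same guarantees, up to the order and signs of the units in each hidden layer.*

These models are intractable in both senses mentioned in the Introduction. Let $U(z)$ be $-\sum_jz_j^8$ plus a polynomial of degree at most seven with coefficients of size $O(n^2\log n)$. The reductions of Pabbaraju et al. (2023, Section 3) show that, unless RP = NP, no polynomial-time algorithm approximates $\log\int e^U$ within $n\log1.16$. The same holds for approximating the mean of the density proportional to $e^U$ within $1/20$ in each coordinate.

Take $H=1$, $W_1=I$ and $F_0=-|x|^2/2$. If $F_1=U-|z|^2/2$, then $Z=(2\pi)^{n/2}\int e^U$. If $F_1=U$, then $\nabla\log p_x(0)$ is the mean just mentioned. Both families satisfy our assumptions with $B$ polynomial in $n$. Their parameters can therefore be estimated in polynomial time, although these quantities are hard to compute even from the exact parameters.

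### 3.3 Gaussian–Bernoulli Deep Boltzmann Machine

Let $F_0$ be a negative definite quadratic form plus a linear term. Let the first hidden layer be binary, with any network above it. Summing out that network gives (1) with $H=1$ and some function $F_1$.

Under (A1), (A3) and (A4), Theorem 3 recovers the noise covariance, the visible biases, the dense matrix $W_1$, and the low moments of the first hidden layer. The cost depends on the upper network only through $B$. The noise may be so large that no hidden unit can be decoded from an observation.

## 4. Discussion

We compare the method with earlier estimators and indicate where its ingredients come from.

### 4.1 Comparison with Methods Based on Inference

Contrastive divergence (Hinton, 2002) handles latent variables by sampling. Score matching applies directly when they can be summed out in closed form (Swersky et al., 2011). For the intractable case, Vértes and Sahani (2016) use posterior sampling, and Bao et al. (2020, 2021) use variational posteriors. These are the closest works in their aim. They apply to more general energies, but their accuracy depends on the quality of the posterior approximation, and they do not give global polynomial-time guarantees.

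### 4.2 Comparison with Other Provable Methods

Pabbaraju et al. (2023) proved polynomial asymptotic sample complexity for score matching with fully observed polynomial energies. This corresponds to $H=0$.

With latent variables, guarantees are known for a fixed number of Gaussian components (Belkin and Sinha, 2010; Moitra and Valiant, 2010), and mixtures of exponential families are studied by Sood and Shah (2026). Results for many latent variables typically use independent sources (Arora et al., 2012), sparse random directed networks (Arora et al., 2014), or sparse ferromagnetic interactions (Bresler et al., 2019). Jaffe et al. (2018) treat dependent binary sources in Gaussian noise by computing tensor eigenpairs. Kueng and Tropp (2021) factor matrices into binary components under a condition of which (A4) is a quantitative analogue. We know of no earlier polynomial-time method that recovers all layers of a dense deep undirected model with intractable posterior.

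Several ingredients have precedents.

* For Gaussian $F_0$, the identity behind $D_1$ is Tweedie's formula (Robbins, 1956). Operator recursions like (2) occur for chains of random matrices (Douglas, 1990).
* Batenkov (2009) recovers ordinary differential equations from moments. Batenkov and Binyamini (2013) show that the number of vanishing moments of a solution is not in general bounded by the order and degrees of the equation. Lemma 6 supplies the uniform bound needed here.
* The growth of degrees along (2) parallels that of compositions of Hénon maps (Friedland and Milnor, 1989).
* The relaxation (7) follows Lasserre (2001). Turning an identifiability proof into an algorithm in this way is an established technique (Barak and Steurer, 2014), used for quantum Gibbs states by Bakshi et al. (2024).

### 4.3 Conclusion

Deep non-normalized models can be estimated in polynomial time without normalization, sampling or inference. The main restrictions are fixed depth and degree, bilinear couplings of full column rank, and the confinement condition (A2). Some conditions of this kind are necessary: a disconnected hidden unit is invisible, and a Gaussian top layer can be absorbed into the layer below.

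The exponents in our bounds are large. We do not claim that the estimator is practical or statistically efficient. Hidden layers wider than the data are not covered.

## Appendix A. Proof of Theorem 1

In all appendices, polynomials have bounded degree and moderately many variables, except in identities where the degree plays no role. Products, derivatives and compositions of such polynomials with moderate coefficients again have moderate coefficients.

Each coefficient of such a polynomial is a linear combination, with bounded weights, of boundedly many of its values on the unit cube. To see this, set the variables outside the monomial to zero and interpolate. We refer to this fact as *interpolation*.

For a polynomial $R(x,z)$, write

$$[R](x)=\frac1Z\int R(x,z)\,q(x,z)\,dz,$$

so that $[1]=p_x$. By (A2), $q$ decays faster than exponentially in the continuous hidden variables, locally uniformly in $x$. Hence, for a continuous coordinate $y$,

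$$[\partial_yR+R\,\partial_y\log q]=\begin{cases}\partial_y[R]&\text{if }y\text{ is observed},\\0&\text{if }y\text{ is hidden}.\end{cases}\tag{8}$$

By (A3), all functions $[R]$ are integrable. An integrable partial derivative of a smooth integrable function has integral zero. In both cases, therefore,

$$E\{\partial_yR+R\,\partial_y\log q\}=0.\tag{9}$$

With $\gamma=\psi^*-\psi$, equation (8) gives

$$D_0[R]=[xR],\qquad D_1[R]=[(\nabla_x+u+\gamma(x))R].\tag{10}$$

All operators in (2) thus preserve the class of functions $[R]$, and by (9) they can be moved onto polynomial test functions as their adjoints. This proves (5). If $\gamma=0$, then $D_1^\beta p_x=[u^\beta]$ and the components of $D_1$ commute, which proves (6).

**Construction of $\theta^*$.** We embed each layer in $\mathbb R^n$ as $u_h=G_hz_h+o_h$. Here $G_0=I$, $G_1=W_1$, $o_1=\nabla F_0(0)$, and $o_h=0$ for $h\ne1$, so that $u_1=u$. Writing $G^+=(G^TG)^{-1}G^T$, put

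$$A_h=(G_h^+)^T,\qquad G_{h+1}=A_hW_{h+1}\quad(h<H),\qquad u_{H+1}=0.$$

By (A1), each $G_h$ has full column rank, and $G_h,G_h^+$ have moderate norms. Let $\Pi_h$ project orthogonally onto the complement of the range of $G_h$. For a continuous hidden layer, set

$$\Phi_h(v)=-F_h\big(G_h^+(v-o_h)\big)+|\Pi_h(v-o_h)|^d,$$

$$C_h=A_hW_h^TG_{h-1}^+,\qquad g_h=\nabla\Phi_h+C_ho_{h-1}.$$

Then

$$g_h(u_h)-C_hu_{h-1}=-A_h\big(\nabla F_h(z_h)+W_h^Tz_{h-1}\big)=u_{h+1}-A_h\nabla_{z_h}\log q .$$

For a binary top layer, define $\Phi_H$ with $-\sum_j(z_j^2-1)^{d/2}$ in place of $F_H$, and put $g_H=\nabla\Phi_H$ and $C_H=0$. Then $g_H(u_H)=0$ at every binary $z_H$.

We claim that $D_h[f]=[u_hf]$ whenever the polynomial $f$ depends only on $z_h,\dots,z_H$. For $h=0,1$ this is (10). Suppose it holds for $h-1$ and $h$, and let $f$ depend only on the layers above $h$. Multiplication by components of $u_h$ introduces only $z_h$, so

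$$D_{h+1}[f]=\big[(g_h(u_h)-C_hu_{h-1})f\big]=[u_{h+1}f].$$

For a continuous layer, the last step uses (8) and $\nabla_{z_h}f=0$. This proves the claim. Taking $f=1$ at the last step gives $D_{H+1}p_x=0$.

**The form (3).** If $s_1,\dots,s_m$ are sums of squares, then

$$m^{k-1}\sum_js_j^k\succeq\Big(\sum_js_j\Big)^k .\tag{11}$$

This follows by induction on $k$ from

$$m\sum_js_j^{k+1}-\sum_js_j^k\sum_js_j=\sum_{i<j}(s_i-s_j)^2\sum_{l=0}^{k-1}s_i^ls_j^{k-1-l}.$$

The quadratic form $|G_h^+v|^2+|\Pi_hv|^2-|v|^2/K$ is positive semidefinite. Using (A2), or (11) in the binary case, and then (11) with $m=2$, we get

$$\Phi_h^{\rm top}\succeq\frac{|G_h^+v|^d+|\Pi_hv|^d}{K}\succeq\frac{|v|^d}{K_0}$$

for a sufficiently large moderate $K_0$. Taking a square root of a Gram matrix, we can write $\Phi_h^{\rm top}=Q_h$ as in (3).

Each component of $S_h\mu(v)$ is at most $\Phi_h^{\rm top}(v)^{1/2}$ in absolute value. By interpolation, $S_h$ has a moderate bound that does not depend on $K_0$. The same holds for the other entries of $\theta^*$. Choosing $K_0$ above this bound completes the proof. ∎

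## Appendix B. Proof of Theorem 2

Write $y$ for the vector of all continuous variables, observed or hidden, and $s$ for the binary layer if there is one.

**Lemma 5** *If $R=\sum_\alpha R_\alpha(s)y^\alpha$ has bounded degree, then $|E\,R_\alpha(s)|^2\le K\,E\{R^2\}$ for every $\alpha$. In particular, $\|R\|^2\le K\,E\{R^2\}$ if $R$ does not involve $s$.*

*Proof.* Taylor's formula at $y$, evaluated at the origin, gives

$$\alpha!\,R_\alpha(s)=\sum_\beta\frac{(-y)^\beta}{\beta!}\,\partial_y^{\alpha+\beta}R(y,s).$$

Take expectations and move all derivatives off $R$ by (9). The derivatives of $\log q$ with respect to $y$ are polynomials in $(y,s)$ with moderate coefficients. So $E\,R_\alpha(s)=E\{R\kappa_\alpha\}$ for a polynomial $\kappa_\alpha$ of bounded degree and moderate norm. By (A3), $E\kappa_\alpha^2\le K$, and the Cauchy–Schwarz inequality finishes the proof. ∎

Give each coordinate of $z_h$ the *weight* $\rho^{-h}$. The weight of a monomial is the sum of the weights of its factors. Put

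$$m(R)=\Big(\sum_{|\alpha|\le M}\big(E\{x^\alpha R\}\big)^2\Big)^{1/2}.$$

The next lemma says that the hidden variables cannot conceal a leading term in $x$.

**Lemma 6** *Let $1\le k\le\rho^{H+1}$ be an integer. Let $R=P(x)+R'(x,z)$, where $P$ is homogeneous of degree $k$ and every monomial of $R'$ has weight less than $k$. If the bounded number $M$ is large enough, then*

$$\|P\|^2\le K\,\|R\|\,m(R).$$

*Proof.* We first simplify the couplings. For $h=H,\dots,1$ in turn, change coordinates in layer $h-1$ to $(a_{h-1},b_{h-1})$. Here $a_{h-1}=W_h^Tz_{h-1}$, with $W_h$ expressed in the current coordinates of layer $h$, and $b_{h-1}$ consists of orthonormal coordinates on the orthogonal complement of the range of $W_h$.

These linear maps and their inverses are moderate. They preserve weights, and change $\|P\|$, $\|R\|$, $m(R)$ and $B$ by moderate factors only. We may therefore assume

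$$\log q=\sum_hF_h(z_h)+\sum_{h\ge1}a_{h-1}^Tz_h .$$

Let $L$ be the index of the last continuous layer.

*Step 1: eliminating $a_0,\dots,a_{L-1}$ from $R$.* For $1\le h\le L$, equation (8) gives

$$[a_{h-1,j}\,f]=-\big[\big(\partial_{z_{h,j}}+\partial_jF_h(z_h)+z_{h+1,j}\big)f\big],\tag{12}$$

where $z_{h+1,j}$ is zero if that coordinate does not exist. Applied to a monomial, this replacement lowers the degree in $a_{h-1}$ and introduces only variables of layers $h$ and $h+1$. The term $-\partial_jF_h^{\rm top}(z_h)f$ has the same weight as $a_{h-1,j}f$, and all other terms have smaller weight.

Use (12) to remove $a_0$, then $a_1$, and so on. This takes a bounded number of rounds. We obtain a polynomial $\bar R$, free of $a_0,\dots,a_{L-1}$, with

$$[\bar R]=[R],\qquad\|\bar R\|\le K\|R\|.$$

Its monomials have weight at most $k$. Its part $\bar P$ of weight $k$ results from $P$ by the successive substitutions

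$$a_{h-1}=-\nabla F_h^{\rm top}(z_h),\qquad h=1,\dots,L.\tag{13}$$

In particular, $\bar P$ does not involve $s$. If $y^\alpha$ has weight $k$, then $\bar R_\alpha(s)$ is constant and equals the corresponding coefficient of $\bar P$. Lemma 5 therefore gives $\|\bar P\|^2\le K\,E\{\bar R^2\}$.

*Step 2: recovering $P$ from $\bar P$.* For any $a$, the function $-F_h^{\rm top}(v)-a^Tv$ attains its minimum, by (A2). A minimizer solves $a=-\nabla F_h^{\rm top}(v)$, and Euler's identity gives $|v|^\rho\le K|a|$.

Thus every $x$ in the unit cube extends to a point $(x,z_1,\dots,z_L)$ of moderate size that satisfies (13). At this point $\bar P=P(x)$. By interpolation, $\|P\|\le K\|\bar P\|$, and so

$$\|P\|^2\le K\,E\{\bar R^2\}.\tag{14}$$

*Step 3: eliminating the hidden variables from a test function.* For $1\le h\le H$ and $j\le n_h$, write $\partial=\partial/\partial a_{h-1,j}$ and

$$\Gamma=-\partial-(\partial\log q-z_{h,j}).$$

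The operator $\Gamma$ involves only layers below $h$. By (9), for all polynomials $f$ and $V$,

$$E\{f\,(z_{h,j}+\partial)V\}=E\{(\Gamma f)\,V\}.\tag{15}$$

If $h\le L$, then $\partial\bar R=0$, and hence $E\{z_{h,j}f\bar R\}=E\{(\Gamma f)\bar R\}$.

If layer $h$ is binary, fix a univariate polynomial $\pi$ with $\pi(\pm1)=\pm1$ whose derivatives vanish at $\pm1$ up to the bound on the degree of $\bar R$. By Taylor's formula, $\pi(z_{h,j}+\partial)\bar R=z_{h,j}\bar R$ when $z_{h,j}=\pm1$. Iterating (15) then gives $E\{z_{h,j}f\bar R\}=E\{(\pi(\Gamma)f)\bar R\}$.

In either case, we can remove a factor $z_{h,j}$ from the test function while introducing only lower layers. Start with the test function $\bar R$, and remove $z_H$, then $z_{H-1}$, down to $z_1$. After a bounded number of rounds we have a polynomial $f(x)$ of bounded degree with $\|f\|\le K\|R\|$. Take $M$ at least this bound on the degree. Since $[\bar R]=[R]$,

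$$E\{\bar R^2\}=E\{f(x)\bar R\}=E\{f(x)R\}\le\|f\|\,m(R).$$

Together with (14), this proves the lemma. ∎

**Proof of the theorem.** For a vector $v$ of polynomials in $\theta$, put $|v|_\Lambda=\Lambda(|v|^2)^{1/2}$. For a polynomial in $(x,z)$ whose coefficients depend on $\theta$, we apply this notation to its coefficient vector. All degrees in $\theta$ below are bounded, and we take $N$ larger than all of them. By (7), $|\cdot|_\Lambda$ satisfies the Cauchy–Schwarz and triangle inequalities.

We first show that

$$|v|_\Lambda^{\,\rho}\le K_0\,|\nabla Q_h(v)|_\Lambda .\tag{16}$$

Let $t_j=\Lambda(|v|^{2j})$. For all real $\lambda$, the polynomial $|v|^{2j-2}(\lambda+|v|^2)^2$ is a sum of squares, so $t_j^2\le t_{j-1}t_{j+1}$. Since $t_0=1$, it follows that $t_1^{d/2}\le t_{d/2}$. By (3) and Euler's identity,

$$|v|_\Lambda^d\le\Lambda(|v|^d)\le K_0\Lambda(Q_h(v))=\frac{K_0}{d}\Lambda\big(v^T\nabla Q_h(v)\big)\le K_0|v|_\Lambda|\nabla Q_h(v)|_\Lambda .$$

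This proves (16).

Now run the recursion (2) on polynomials in $(x,z)$, starting from the operators $x$ and $\nabla_x+u+\gamma$ of (10). Applying the last operator to $1$ gives a vector of polynomials $R_\theta$ with

$$D_{H+1}p_x=[R_\theta],\qquad J(\theta)=\sum_im(R_{\theta,i})^2 .$$

As a polynomial in $(x,z,\theta)$, $R_\theta$ has bounded degree and moderate coefficients.

Write $\gamma=\gamma_1+\dots+\gamma_\rho$ in homogeneous parts. Call a quantity *small* if it is at most $K\eta^c$. We prove by descending induction on $r$ that $|\gamma_r|_\Lambda$ is small.

Suppose this holds for all degrees above $r$, which is vacuous for $r=\rho$. Let $R^{(r)}$ and $J^{(r)}$ result from $R_\theta$ and $J$ by setting $\gamma_{r+1},\dots,\gamma_\rho$ to zero. Then $J^{(r)}-J$ is a sum of moderately many products. In each, one factor is a coefficient of these discarded parts, and the other is a polynomial in $\theta$ of moderate norm. By Cauchy–Schwarz and (7), $\Lambda(J^{(r)})$ is small.

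Next we identify the leading term of $R^{(r)}$. Define

$$P_1=\gamma_r(x),\qquad P_{h+1}=\nabla Q_h(P_h),$$

so that $P_h$ is homogeneous in $x$ of degree $k_h=r\rho^{h-1}$. We claim that the $h$-th operator of the recursion is multiplication by $P_h$, plus an operator that raises weights by less than $k_h$.

For $h=1$ this holds because $\nabla_x$ lowers weights and $u$ has weight at most $1/\rho<r$. In the step from $h$ to $h+1$, the term $\nabla Q_h(D_h)$ has the claimed form. The term $\ell_h(D_h)$ raises weights by at most $(\rho-1)k_h$, and $C_hD_{h-1}$ by at most $k_h$. Both amounts are less than $k_{h+1}$, which proves the claim.

Consequently, for every $\theta$, each $R^{(r)}_i$ lies in the linear space of polynomials covered by Lemma 6 with $k=r\rho^H$, and its leading term is $P_{H+1,i}$. For every $\lambda>0$, that lemma implies

$$\|P\|^2\le K\big(\lambda\|R\|^2+m(R)^2/\lambda\big)$$

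on this space. This is an inequality between quadratic forms, so the difference of its two sides is a sum of squares of linear forms in the coefficients of $R$. We may therefore substitute $R_i^{(r)}$ and apply $\Lambda$. Since $|R^{(r)}|_\Lambda\le K$ by (7), summing over $i$ gives

$$|P_{H+1}|_\Lambda^2\le K\big(\lambda+\Lambda(J^{(r)})/\lambda\big).$$

Optimizing over $\lambda$ shows that $|P_{H+1}|_\Lambda$ is small.

Hence $|P_{H+1}(\xi)|_\Lambda$ is small, uniformly over points $\xi$ of the unit cube. Applying (16) $H$ times shows that $|P_1(\xi)|_\Lambda=|\gamma_r(\xi)|_\Lambda$ is small. By interpolation, so is $|\gamma_r|_\Lambda$.

The induction has $\rho$ steps, so the final exponent $c$ depends only on $d$ and $H$. Finally, $\|\Lambda(\psi)-\psi^*\|\le|\gamma|_\Lambda$ by Cauchy–Schwarz. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 4

We use the standard fact that a spectral projector of a symmetric matrix is stable under perturbation, with error proportional to the perturbation divided by the spectral gap, up to a polynomial factor in the dimension. We also need a form of simultaneous diagonalization (cf. Leurgans et al., 1993).

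**Lemma 7** *Let $v_1,\dots,v_m$ be the rows of an invertible matrix $V$, where $m$ and the norms of $V$ and $V^{-1}$ are moderate. Suppose the orthogonal projector onto $\mathcal S=\operatorname{span}\{v_jv_j^T\}$ is given with error $\eta$. Then, with probability at least $1-\delta$, the vectors $v_j/|v_j|$ can be computed in polynomial time, up to order and signs, with error $K\eta/\delta$.*

*Proof.* We may assume $\eta\le\delta/K$. By convex programming, find a symmetric $A$ with eigenvalues in $[1,K]$ at distance at most $K\eta$ from $\mathcal S$. A multiple of $\sum_jv_jv_j^T$ is feasible with room to spare.

The projection $A_0=\sum_j\lambda_jv_jv_j^T$ of $A$ on $\mathcal S$ is positive definite. So all $\lambda_j>0$, and the vectors $e_j=\sqrt{\lambda_j}A_0^{-1/2}v_j$ are orthonormal.

The projection of a standard Gaussian matrix on $A_0^{-1/2}\mathcal SA_0^{-1/2}$ is $\sum_j\zeta_je_je_j^T$, with independent standard normal $\zeta_j$. With probability at least $1-\delta$, these are at distance at least $\delta/m^2$ from each other. The eigenvectors $e_j$ then give $v_j\propto A_0^{1/2}e_j$. Using $A$ and the approximate projector in this computation causes an error of at most $K\eta/\delta$. ∎

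**Proof of Theorem 3.** By (A3) and Chebyshev's inequality, $K/(\delta\eta^2)$ observations give all moments of $x$ up to a bounded order with error $\eta$, with probability at least $1-\delta/2$.

We show by induction on $H$ that such moments yield the stated outputs with error $K\eta^c/\delta$, provided this number is less than one. The only further randomness is one use of Lemma 7, with failure probability $\delta/2$. Taking $\eta=(\varepsilon\delta/K)^{1/c}$ then proves the theorem. All steps are stable, so arithmetic of polynomial precision suffices.

*No hidden layer.* For $|\alpha|\le\rho$, equation (9) gives

$$E\{x^\alpha\,\partial_iF_0\}=-E\{\partial_ix^\alpha\}.$$

This is a linear system for the coefficients of $\partial_iF_0$. Its matrix $(E\,x^{\alpha+\beta})$ has smallest eigenvalue at least $1/K$, by Lemma 5. We obtain $\nabla F_0$, and hence $F_0$ up to a constant, with error $K\eta$.

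*Uncovering a layer.* Let $H\ge1$. The coefficients of $\tilde J-J$ are at most $K\eta$, so $|\Lambda(\tilde J-J)|\le K\eta$ on $\mathcal P$.

The set $\mathcal P$ contains the moment functional of the uniform distribution on the unit cube. Its moment matrix is positive definite and rational, of polynomial bit size. Thus $\mathcal P$, which is contained in a ball of moderate radius, contains a ball of radius at least $2^{-\mathrm{poly}(n)}$ within the hyperplane $\Lambda(1)=1$. The ellipsoid method (Grötschel et al., 1988) therefore finds, in polynomial time, a $\Lambda\in\mathcal P$ minimizing $\Lambda(\tilde J)$ to within $\eta$.

Comparison with evaluation at $\theta^*$ gives $\Lambda(J)\le K\eta$. By Theorem 2, $\|\hat\psi-\psi^*\|\le K\eta^c$. Formula (6) now gives the joint moments of $(x,u)$, up to any bounded order, with error $K\eta^c$.

By Lemma 5, or by (A4) if $z_1$ is binary, the eigenvalues of $\operatorname{Cov}(z_1)$ are at least $1/K$. Hence $\operatorname{Cov}(u)=W_1\operatorname{Cov}(z_1)W_1^T$ has rank $n_1$, and its nonzero eigenvalues are at least $1/K$. Thresholding the estimated eigenvalues gives $n_1$. The corresponding eigenvectors lie within $K\eta^c$ of some orthonormal basis $O$ of the range of $W_1$.

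Put $\tilde z_1=O^Tu$. This is an invertible affine image of $z_1$, and the map and its inverse are moderate. We know the joint moments of $(x,\tilde z_1)$ with error $K\eta^c$. These bounds are deterministic, so it does not matter that $O$ depends on the data.

*A continuous layer.* Regard $(x,\tilde z_1)$ as the observed layer. Its energy is a polynomial of degree at most $d$. If $H\ge2$, its coupling to $z_2$ has full column rank, and the affine change adds only a linear term to $F_2$. This model has depth $H-1$ and satisfies (A1)–(A4) with a moderate number in place of $B$. The induction hypothesis applies. The transformed $F_0$, $W_1$ and $F_1$ are read off from the coefficients of the new observed energy.

*A binary layer.* Now $H=1$. Write $z_{1,j}=v_j^T\tilde z_1+\text{const}$. Consider the quadratic form $f\mapsto Ef(\tilde z_1)^2$ on polynomials of degree at most two. By (A4), its kernel is spanned by the polynomials $z_{1,j}^2-1$, and its other eigenvalues are at least $1/K$. We thus find this kernel with error $K\eta^c$.

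Taking quadratic parts maps the kernel onto $\operatorname{span}\{v_jv_j^T\}$, with a moderate inverse. Lemma 7 gives the directions $v_j/|v_j|$.

The variable $y_j=v_j^T\tilde z_1/|v_j|$ takes two values at distance at least $1/K$, and by (A4) its variance is at least $1/K$. These two values are the roots of the monic quadratic $f$ that minimizes $Ef(y_j)^2$. They are therefore stably determined by the moments of $y_j$.

We now have each unit, up to order and sign, as an affine function of $u$. This gives the moments of $z_1$. Linear regression of $u$ on $(1,z_1)$ gives $W_1$ and $\nabla F_0(0)$, and finally $\nabla F_0=\psi^*+\nabla F_0(0)$. All errors are at most $K\eta^c/\delta$, which completes the induction. ∎

**Proof of Corollary 4.** In the coordinates $\tilde z_h$ of Theorem 3, we have $z_h=V\tilde z_h+\text{const}$ with $V$ and $V^{-1}$ moderate. The leading form of the energy is $-\sum_j(v_j^T\tilde z_h)^d$, where the $v_j$ are the rows of $V$.

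Arrange its coefficient tensor as the matrix $-\sum_j(v_j^{\otimes2})(v_j^{\otimes(d-2)})^T$. Tensor powers of the dual basis give moderate left inverses of both factors. So this matrix has column space $\operatorname{span}\{v_j^{\otimes2}\}$, and its nonzero singular values are at least $1/K$.

Lemma 7 gives the directions of the $v_j$. Evaluating the form at the basis dual to these directions gives $-|v_j|^d$. We thus recover $V$ up to the order and signs of its rows, with a loss of accuracy of at most a factor $K/\delta$. Translations of the layers do not change the matrices $W_h$, so undoing the maps $V$ gives the result. ∎
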